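# Decentralized Optimization with Rank-$r$ Affine Constraints: The Cost of the Locally Dual Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual methods for decentralized smooth strongly convex optimization under a common constraint $Bx=0$ come in two kinds. The globally dual method calls the conjugates of the local objectives about $\sqrt\kappa\log\frac1\varepsilon$ times, where $\kappa$ is their condition number. The locally dual method replaces $\kappa$ by the condition number $\kappa_t$ on $\operatorname{Ker}B$, but it needs the conjugates of the restricted objectives. We ask how much of this gain the ordinary conjugate oracle, returning values and gradients, can deliver. Let $r=\operatorname{rank}B$ and $\varepsilon\le1/(2\kappa)$. We give a method that makes $O(r\sqrt{\kappa_t}\log\frac1\varepsilon)$ calls per node on average and has the communication cost of the locally dual method. We then prove lower bounds on two nodes, in high dimension, for $\kappa_t$ above an absolute constant. If $\kappa\ge(r\sqrt{\kappa_t})^{11}$, the new method is optimal up to a constant factor among all randomized algorithms. Among deterministic algorithms, and up to the factor $\log\frac1\varepsilon$, it is optimal for $r\le(\kappa/\kappa_t)^{1/3}$, while the globally dual method is optimal for $r\ge\kappa/\kappa_t$.

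## 1 Introduction

In decentralized optimization, agents connected by a network minimize the sum of their objectives. In applications such as power system control, the decision variable must also satisfy affine constraints. Constraints can make the problem better conditioned, since they may exclude the directions of extreme curvature.

Rogozin, Yarmoshik, Kopylova and Gasnikov [1] proposed two dual methods for agents that share a constraint $Bx=0$. Up to logarithms of the parameters, their globally dual method makes $O(\sqrt\kappa\log\frac1\varepsilon)$ calls of the conjugates $f_i^*$. Their locally dual method first restricts $f_i$ to $\operatorname{Ker}B$ and makes $O(\sqrt{\kappa_t}\log\frac1\varepsilon)$ calls of the conjugates of the restrictions. In their experiments, it needs over ten times fewer iterations already for $\operatorname{rank}B=3$. However, a formula for $f_i^*$ does not generally give a formula for the conjugate of a restriction. It is therefore natural to ask how far the globally dual bound can be improved without changing the oracle. The closest results are the following.

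The papers [2,3,4] give lower bounds and optimal methods for consensus, affine and mixed constraints. These bounds concern linear-span algorithms and describe the objective by $\kappa$ alone. They do not treat the case $\kappa_t\ll\kappa$.

The dual problem is a min-min problem with $r$-dimensional blocks. The authors of [5] solve min-min problems with one small block by nesting a cutting-plane method and a fast gradient method, and they also mention the order of nesting that we use. Solving each inner problem from scratch would cost $O(r\sqrt{\kappa_t}\log^2\frac\kappa\varepsilon)$ calls here. The guarantees in [5,6] need good conditioning in one block for every fixed value of the other. In our problem, only the partial minimum is well conditioned. Saddle-point problems with a small block are studied in [7].

Our paper removes the extra logarithm and shows that, for large $\kappa$, the factor $r$ cannot be removed. For $\varepsilon\le1/(2\kappa)$, the bounds on the average number of calls per node are as follows.

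| Result | Number of calls | Scope |
|---|---|---|
| Globally dual method [1] | $O(\sqrt\kappa\log\frac1\varepsilon)$ | every network |
| Theorem 1 | $O(r\sqrt{\kappa_t}\log\frac1\varepsilon)$ | every network |
| Theorem 2 | $\Omega(\min\{\sqrt\kappa,\ r+(r\kappa\kappa_t)^{1/4},\ r\sqrt{\kappa_t}\})$ | deterministic algorithms |
| Theorem 3 | $\Omega(r\sqrt{\kappa_t}\log\frac1\varepsilon)$ | randomized algorithms, $\kappa\ge(r\sqrt{\kappa_t})^{11}$ |

The lower bounds use two nodes and a high dimension, and require $\kappa_t$ above an absolute constant. They make no span assumption, and they allow free communication and full knowledge of $B$. Thus the ordinary dual oracle attains the locally dual rate for bounded rank, while for $r\ge\kappa/\kappa_t$ a deterministic method gains at most a logarithm over [1]. For $(\kappa/\kappa_t)^{1/3}<r<\min\{\kappa/\kappa_t,\sqrt\kappa\}$, our bounds can differ polynomially, and we leave this range open.

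Sections 2 and 3 introduce the tools and the problem. Section 4 describes the method. Sections 5 and 6 prove the lower bounds.

## 2 Preliminaries

We write $\Delta_n$ for the probability simplex, $\bar u$ for the mean of the entries of $u$, and $\tilde u=u-\bar u\mathbf 1$. The symbols $O$ and $\Omega$ hide absolute constants. Second derivatives of functions with Lipschitz gradient are understood almost everywhere.

A function is $\mu$-strongly convex and $L$-smooth if and only if its conjugate is $1/L$-strongly convex and $1/\mu$-smooth. We also use Grünbaum's theorem [8]: a convex subset of a convex body $U$ that misses the centroid of $U$ has volume at most $(1-1/e)\operatorname{vol}U$.

Let $\psi=\max_j\ell_j$ for a compact family of affine *pieces* $\ell_j(y)=\langle p_j,y\rangle+c_j$ with $\|p_j\|\le2$. Its Moreau envelope with parameter $\omega>0$ is
$$F(y)=\max_\pi\Big\{\sum_j\pi_j\ell_j(y)-\frac\omega2\|p_\pi\|^2\Big\},\qquad p_\pi=\sum_j\pi_jp_j,\tag{1}$$
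where $\pi$ ranges over finitely supported probability vectors. It is convex and $1/\omega$-smooth, and $\inf\psi\le F\le\psi$. A vector $\pi$ is optimal exactly when it is supported on pieces that are maximal at $y-\omega p_\pi$, and then $\nabla F(y)=p_\pi$. We call a piece *active at $y$* if it is maximal at the proximal point $y-\omega\nabla F(y)$.

**Lemma 1.** *(a) Neither $F(y)$ nor $\nabla F(y)$ changes if we delete inactive pieces, or add pieces that lie below $\psi$ at the proximal point.*

*(b) Raising an active piece by $\xi\in[0,16\omega]$ raises $F(y)$ by at least $\xi^2/(32\omega)$.*

*Proof.* Part (a) follows from the optimality criterion. For (b), replace an optimal $\pi$ by $(1-\theta)\pi+\theta e_j$, where $j$ is the raised piece. Since $j$ was active, the objective in (1) gains at least $\theta\xi-\frac\omega2\theta^2\|p_j-p_\pi\|^2\ge\theta\xi-8\omega\theta^2$. Take $\theta=\xi/(16\omega)$. ∎

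## 3 Problem Statement

Consider the problem
$$\min_{x\in\mathbb R^d}\sum_{i=1}^mf_i(x)\quad\text{s.t. }Bx=0,\qquad 1\le r=\operatorname{rank}B<d,$$
with solution $x^*$. Node $i$ of a connected network holds $f_i$. One communication is a multiplication by a symmetric positive semidefinite matrix $W$ that is supported on the network and has kernel $\operatorname{span}\{\mathbf 1\}$. Put $\chi(W)=\lambda_{\max}(W)/\lambda_{\min}^+(W)$.

All nodes know $B$. After an orthogonal change of coordinates, $x=(t,s)\in\mathbb R^{d-r}\times\mathbb R^r$ and the constraint is $s=0$. Let $h_i(t)=f_i(t,0)$ and $x^*=(t^*,0)$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth. Each $h_i$ is $\mu_t$-strongly convex and $L_t$-smooth, where $0<\mu\le\mu_t\le L_t\le L$. We put $\kappa=L/\mu$ and $\kappa_t=L_t/\mu_t$.

**Assumption 2.** The minimizers of all $f_i$ and $h_i$ have norm at most $R$.

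An algorithm knows these constants. It accesses $f_i$ only through the *dual oracle*, which returns the value and gradient of $g_i=f_i^*$ at a point $w=(z,u)\in\mathbb R^{d-r}\times\mathbb R^r$. Its outputs $x_1,\dots,x_m$ form an *$\varepsilon$-solution* if $\frac1m\sum_i\|x_i-x^*\|^2\le\varepsilon^2R^2$. Throughout, $\varepsilon\le1/2$.

The locally dual problem of [1] can be written as
$$\min_{\sum_iz_i=0}\ \Phi(\mathbf z)=\sum_i\varphi_i(z_i),\qquad\varphi_i(z)=h_i^*(z)=\min_ug_i(z,u).\tag{2}$$
We call $\varphi_i$ the *value function* of $g_i$. At the solution $\mathbf z^*$ of (2), $\nabla\varphi_i(z_i^*)=t^*$ for all $i$.

Both lower bounds use two nodes with $f_1=g^*$ and $f_2(x)=\|x\|^2/(2\sigma)$. If $\varphi$ is the value function of $g$, then
$$x^*=-\sigma(z^*,0),\qquad z^*=\arg\min_z\Big\{\varphi(z)+\frac\sigma2\|z\|^2\Big\}.\tag{3}$$
There we count only calls to $g$, and we take the mean of the two outputs as the output $x$. An $\varepsilon$-solution satisfies $\|x-x^*\|\le\varepsilon R$.

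## 4 Cutting-Plane Dual Approach

In this section, we solve (2) by Nesterov's method [9] with inexact gradients, in the spirit of [10]. The minimization over $u$ is done by center-of-gravity cuts, and all cuts are kept when $z$ moves. We show that a move then costs only $O(r)$ calls on average.

### 4.1 Reusing the cuts

Fix a node and omit its index. From stored answers at points $w_j$, it forms the minorants
$$\underline g(w)=\max_j\Big\{g(w_j)+\langle\nabla g(w_j),w-w_j\rangle+\frac{\|w-w_j\|^2}{2L}\Big\},\qquad\underline\varphi(z)=\min_u\underline g(z,u).$$
Let $U(z,\delta)=\{u:\underline g(z,u)\le\underline\varphi(z)+\delta\}$ and $\Gamma(z)=\varphi(z)-\underline\varphi(z)$.

**Algorithm 1:** $\mathrm{Sub}(z,\delta)$

1. Call the oracle at $(z,u)$, where $u$ is the centroid of $U(z,\delta)$.
2. If $g(z,u)\le\underline\varphi(z)+\delta$, return any $t\in\partial\underline\varphi(z)$.
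3. Otherwise, store the answer and go to step 1.

On return, $\Gamma(z)\le\delta$. Hence $t$ is a $\delta$-subgradient: $\varphi(z')\ge\varphi(z)+\langle t,z'-z\rangle-\delta$ for all $z'$. We count calls with the potential
$$\Theta(z,\delta)=\ln\frac{\operatorname{vol}U(z,\delta)}{\operatorname{vol}\{u:\|u\|^2\le2\mu\delta\}}+\frac{2r\,\Gamma(z)}\delta.$$

**Lemma 2.** *(a) $0\le\Theta(z,\delta)\le\frac r2\ln\kappa+2r\Gamma(z)/\delta$.*

*(b) Each execution of step 3 decreases $\Theta(z,\delta)$ by at least $1/3$.*

*(c) Let $\Gamma(z)\le\delta$, $\delta'\in[\delta/2,\delta]$, and $z=\theta z'+(1-\theta)z''$ with $\theta\in[1/4,1]$. Then*
$$\Theta(z',\delta')\le\Theta(z,\delta)+19r(1+J/\delta),\qquad J=\theta\varphi(z')+(1-\theta)\varphi(z'')-\varphi(z).$$

*Proof.* A homothety centered at the minimizer of $\underline g(z,\cdot)$ gives
$$\operatorname{vol}U(z,c\delta)\le c^r\operatorname{vol}U(z,\delta)\qquad(c\ge1).\tag{4}$$

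(a) The set $U(z,\delta)$ lies in a ball of radius $\sqrt{2L\delta}$, which gives the upper bound. The set $U(z,\delta+\Gamma(z))$ contains $\{u:g(z,u)\le\varphi(z)+\delta\}$, and hence a ball of radius $\sqrt{2\mu\delta}$. Now (4) gives the lower bound.

(b) Suppose that $\underline\varphi(z)$ rises by $\xi\delta$, and let $U^+$ denote the new level sets. If $\xi\le1/2$, then $U^+(z,(1-\xi)\delta)$ is a convex subset of $U(z,\delta)$ that misses its centroid. By Grünbaum's theorem and (4),
$$\frac{\operatorname{vol}U^+(z,\delta)}{\operatorname{vol}U(z,\delta)}\le\frac{1-1/e}{(1-\xi)^r}\le e^{2r\xi-1/3}.$$
If $\xi>1/2$, then $U^+(z,\delta)\subset U(z,(1+\xi)\delta)$, so the ratio is at most $e^{r\xi}\le e^{2r\xi-1/3}$. In both cases, the second term of $\Theta$ falls by $2r\xi$.

(c) By convexity, $\varphi(z)-\delta\le\underline\varphi(z)\le\theta\underline\varphi(z')+(1-\theta)\varphi(z'')$. Thus $\Gamma(z')\le4(J+\delta)$. If $u''$ minimizes $g(z'',\cdot)$, joint convexity of $\underline g$ gives
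$$\theta U(z',\delta')+(1-\theta)u''\subset U(z,J+2\delta).$$
By (4), the first term of $\Theta$ grows by at most $r\ln(4\sqrt2(2+J/\delta))$. The new second term is at most $16r(1+J/\delta)$. ∎

### 4.2 The accelerated method

Chebyshev acceleration [2] gives a polynomial $\hat W$ in $W$, of degree $O(\sqrt{\chi(W)})$, with the same kernel and with all other eigenvalues in $[1/2,1]$. Let $\hat{\mathbf W}=\hat W\otimes\mathbf I$ and
$$\eta=\frac{\mu_t}4,\qquad\alpha=\frac1{4\sqrt{\kappa_t}},\qquad\gamma_k=mL_tR^2\Big(1-\frac\alpha2\Big)^k,\qquad\delta_k=\frac{\alpha\gamma_k}6.$$

**Algorithm 2:** Cutting-Plane Dual Method

1. Each node stores the answer at $w=0$. It runs $\mathrm{Sub}(0,2^j\delta_0/m)$ for $j=\lceil\log_2(3\kappa/\alpha)\rceil,\dots,1$.
2. Set $\mathbf z^0=\mathbf y^0=0$. For $k=0,\dots,N$, node $i$ computes $t_i^k=\mathrm{Sub}(y_i^k,\delta_k/m)$, and
$$\mathbf z^{k+1}=\mathbf y^k-\eta\hat{\mathbf W}\mathbf t^k,\qquad\mathbf y^{k+1}=\mathbf z^{k+1}+\frac{1-\alpha}{1+\alpha}(\mathbf z^{k+1}-\mathbf z^k).$$
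3. Node $i$ outputs $(t_i^N,0)$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 finds an $\varepsilon$-solution with*
$$\begin{aligned}&N=O\big(\sqrt{\kappa_t}\log(\kappa_t/\varepsilon)\big)\text{ iterations},\\&O\big(N\sqrt{\chi(W)}\big)\text{ communications},\\&O(rN+r\log\kappa)\text{ dual oracle calls per node, averaged over the nodes}.\end{aligned}$$

*Proof. Convergence.* Subtract a constant so that $\Phi(\mathbf z^*)=0$. On the subspace $\sum_iz_i=0$, use the inner product $\langle\mathbf a,\mathbf b\rangle_*=\langle\mathbf a,\hat{\mathbf W}^\dagger\mathbf b\rangle$. In this geometry, $\Phi$ is $1/\mu_t$-smooth and $2\beta$-strongly convex, where $\beta=1/(4L_t)=\alpha^2/\eta$. The vector $\mathbf p^k=\hat{\mathbf W}\mathbf t^k$ is a $\delta_k$-subgradient at $\mathbf y^k$. Applying this at $\mathbf y^k+\mathbf h/2$ and at $\mathbf y^k-\mathbf h$ gives, respectively,
$$\frac\beta2\|\mathbf h\|_*^2-2\delta_k\le\Phi(\mathbf y^k+\mathbf h)-\Phi(\mathbf y^k)-\langle\mathbf p^k,\mathbf h\rangle_*\le\frac{\|\mathbf h\|_*^2}{4\eta}+\delta_k.\tag{5}$$

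Put $\mathbf v^k=\mathbf y^k+(\mathbf y^k-\mathbf z^k)/\alpha$ and $\Psi_k=\Phi(\mathbf z^k)+\frac\beta2\|\mathbf v^k-\mathbf z^*\|_*^2$. Then $\mathbf v^{k+1}=(1-\alpha)\mathbf v^k+\alpha\mathbf y^k-\frac\alpha\beta\mathbf p^k$. Expand the square, and use the left side of (5) at $\mathbf z^*$ and $\mathbf z^k$ with weights $\alpha$ and $1-\alpha$:
$$\Phi(\mathbf y^k)+\frac\beta2\|\mathbf v^{k+1}-\mathbf z^*\|_*^2\le(1-\alpha)\Psi_k+\frac\eta2\|\mathbf p^k\|_*^2+2\delta_k.\tag{6}$$
The right side of (5) gives $\Phi(\mathbf z^{k+1})\le\Phi(\mathbf y^k)-\frac34\eta\|\mathbf p^k\|_*^2+\delta_k$. Hence
$$\Psi_{k+1}+\frac\eta4\|\mathbf p^k\|_*^2\le(1-\alpha)\Psi_k+\frac\alpha2\gamma_k.\tag{7}$$

By duality, $\Phi(0)=\sum_i(h_i(t^*)-\min h_i)\le\sum_i(h_i(0)-\min h_i)\le\gamma_0/2$. So $\Psi_0\le\gamma_0$, and (7) gives $\Psi_k\le\gamma_k$ and $\eta\|\mathbf p^k\|_*^2\le4\gamma_k$. By (6), $a_k:=\Phi(\mathbf y^k)\le3\gamma_k$. Smoothness in the Euclidean norm gives
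$$\|\mathbf t^N-\nabla\Phi(\mathbf y^N)\|^2\le2\delta_N/\mu_t,\qquad\|\nabla\Phi(\mathbf y^N)-\nabla\Phi(\mathbf z^*)\|^2\le2a_N/\mu_t.$$
The mean squared error is therefore $O(\kappa_tR^2(1-\alpha/2)^N)$. This proves the first two bounds, and we may take $N\ge1/\alpha$.

*Oracle calls.* The update rules imply
$$\mathbf y^k=\frac{1+\alpha}4\mathbf y^{k+1}+\frac{1-\alpha}4\mathbf z^k+\frac12(\mathbf y^k+\eta\mathbf p^k).$$
Apply Lemma 2(c) at node $i$ with $z=y_i^k$, $z'=y_i^{k+1}$ and $\theta=(1+\alpha)/4$. Call the resulting quantity $J_{i,k}$. By convexity and (5), with $a_{-1}=a_0$,
$$\begin{aligned}\sum_iJ_{i,k}&\le\frac{1+\alpha}4a_{k+1}+\frac{1-\alpha}4\Phi(\mathbf z^k)+\frac12\Phi(\mathbf y^k+\eta\mathbf p^k)-a_k\\&\le\frac14(a_{k+1}-2a_k+a_{k-1})+\eta\|\mathbf p^k\|_*^2+O(\alpha\gamma_k).\end{aligned}$$
Divide by $\gamma_k$ and sum over $k<N$. Since $a_{k\pm1}/\gamma_k=a_{k\pm1}/\gamma_{k\pm1}+O(\alpha)$, the second differences telescope to $O(1+\alpha N)$. Dividing (7) by $\gamma_{k+1}$ and summing gives the same bound for $\sum_k\eta\|\mathbf p^k\|_*^2/\gamma_k$. Therefore
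$$\frac1m\sum_i\sum_{k<N}\frac{J_{i,k}}{\delta_k/m}=O(N).$$

After the first answer, $\Gamma(0)\le\frac L2\|\nabla g_i(0)\|^2\le LR^2/2$, because $\nabla g_i(0)$ minimizes $f_i$. The first tolerance is at least $LR^2/2$, so initially $\Theta=O(r\log2\kappa)$. Each of the $O(\log2\kappa)$ halvings adds at most $19r$. The initial potential and all its increases thus total $O(rN+r\log\kappa)$ on average. Lemma 2(a,b) completes the proof. ∎

Theorem 1 bounds oracle calls and communications. It does not bound the memory or the arithmetic spent on centroids.

**Remark.** For quadratic objectives, the rank costs only an additive term. By symmetry of the Hessian, the answers at $0$ and $(0,e_1),\dots,(0,e_r)$ determine the affine map $\nabla_ug$. After that, one call evaluates $\nabla\varphi$ exactly. A lower bound of product form therefore needs non-quadratic functions.

## 5 Lower Bound for Deterministic Methods

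Both lower bounds rest on the identity
$$\min_u\max_a\{F_a+\tilde u_a\}=\frac1r\sum_{a=1}^rF_a.$$
If the functions $F_a$ depend on disjoint blocks of $z$, their average has the condition number of a single one. The oracle of the maximum, however, typically reveals only one of them. This forces a dual method to treat the value function as a finite sum.

Independent chains and hidden directions are known from finite-sum lower bounds [11,12], and smoothed maxima from [13,14]. Here we must also prevent the algorithm from using $u$ to tie the terms and learn about many chains at once.

**Theorem 2.** *Let $r\ge1$, $\kappa\ge\kappa_t\ge10^4$ and $\varepsilon\le1/\kappa$. For every deterministic algorithm, there is a two-node problem satisfying Assumptions 1 and 2 with these $r,\kappa,\kappa_t$ on which an $\varepsilon$-solution takes*
$$\Omega\Big(\min\big\{\sqrt\kappa,\ \ r+(r\kappa\kappa_t)^{1/4},\ \ r\sqrt{\kappa_t}\big\}\Big)\text{ dual oracle calls}.$$

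*Proof. The function.* Take $\nu\le r$ chains of length $n$, and $1\le\omega\le\nu^2$. Put
$$N=\nu n,\qquad T=\lfloor N/2\rfloor,\qquad\sigma=\frac1{200N^2\sqrt\omega},\qquad H=\frac1{\sigma\nu}.$$
The adversary will choose orthonormal vectors $e_{a,j}\in\mathbb R^{2N+1}$ and times $1\le k_{a,j}\le T+1$, nondecreasing in $j$. Let $z_{[a]}=(\langle e_{a,j},z\rangle)_{j\le n}$ and
$$c_{a,j}=3\omega j+6\sqrt\omega\,k_{a,j}\le\bar c:=9N\sqrt\omega.$$
Let $F_a$ be the envelope, with parameter $\omega$, of
$$\max\{y_1-c_{a,1},\ \dots,\ y_n-c_{a,n},\ 2\|y\|-H\},$$
where the last term is omitted if $n=1$. Define
$$g(z,u)=\frac\sigma2\|(z,u)\|^2+\max_{\lambda\in\Delta_\nu}\sum_{a\le\nu}\Big[\lambda_aF_a(z_{[a]})+\Big(\lambda_a-\frac1\nu\Big)u_a-\frac12\Big(\lambda_a-\frac1\nu\Big)^2\Big].$$

*Condition numbers.* The function $g$ is $\sigma$-strongly convex and $7$-smooth. By the minimax theorem,
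$$\varphi(z)=\frac\sigma2\|z\|^2+\max_{\lambda\in\Delta_\nu}\Big\{\sum_a\lambda_aF_a(z_{[a]})-\frac{1+1/\sigma}2\Big\|\lambda-\frac{\mathbf 1}\nu\Big\|^2\Big\}.\tag{8}$$
Thus $\|\nabla^2\varphi\|\le5\sigma+\max_a\lambda_a\|\nabla^2F_a\|$, where $\lambda$ is the maximizer in (8). The last term vanishes if $n=1$.

If $n\ge2$, then $-H\le F_a(y)\le2\|y\|$. The optimality conditions in (8) give
$$\lambda_a\le1/\nu+\sigma(F_a-\min_bF_b)\le2\sigma(H+\|z_{[a]}\|).$$
For $\|z_{[a]}\|\le3H$, this yields $\lambda_a\|\nabla^2F_a\|\le8/(\nu\omega)$. For $\|y\|>3H$ we have $F_a(y)=2\|y\|-H-2\omega$, so the product is at most $6\sigma$. Hence Assumption 1 holds with $L=L_t=1/\sigma$ provided that
$$\kappa\ge7/\sigma\qquad\text{and, if }n\ge2,\qquad\kappa_t\ge11+8/(\sigma\nu\omega).\tag{9}$$
The minimizers of $f_1$ and $h_1$ are $\nabla g(0)$ and $\nabla\varphi(0)$, so we can take $R=3$.

*The adversary.* Each direction is chosen orthogonal to all queries made up to the moment it is fixed. At query $k$, provisionally extend every unfinished chain by its next piece, with time $k$. The resulting values $\hat F_b$ do not depend on the new directions. Choose $a$ maximizing $\hat F_a+u_a$, and fix its provisional piece if it has one. Answer as if all unfixed pieces were deleted, treating an empty chain as $-\infty$. The norm term contributes nothing along unfixed directions, since these are orthogonal to the query.

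This answer agrees with the final function. Indeed, let $j$ be the first index of a chain that was unfixed before query $k$. With the later pieces deleted, the proximal point has $j$th coordinate at least $-2\omega$, and its later coordinates are zero. Consecutive offsets differ by at least $3\omega$, so the later pieces are inactive. In particular, $F_a=\hat F_a$.

For $b\ne a$, the final piece $j$ lies at least $6\sqrt\omega$ below the provisional one. If it is inactive, its deletion changes nothing. If it is active, Lemma 1(b) gives
$$F_b+u_b<\hat F_b+u_b-1\le F_a+u_a-1.$$
Then chain $b$ has weight zero in $g$, and lowering $F_b$ again changes nothing.

After $T$ queries, fix all remaining pieces with time $T+1$, taking their directions orthogonal to the output as well.

*The error.* Let $Q(z)=\varphi(z)+\frac\sigma2\|z\|^2$. The point $-\frac H{2n}\sum e_{a,j}$ shows that $\min Q\le-H/(4n)$. Taking $\lambda=\mathbf 1/\nu$ in (8) gives
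$$Q(z)\ge\frac1\nu\sum_a\Big[F_a(z_{[a]})+\frac{\|z_{[a]}\|^2}H\Big].$$
We have $F_a(y)\ge y_j-\bar c-\omega/2$ for every $j$. Averaging over $j$ shows that each bracket is at least $-H/(4n)-2\bar c$.

At least half of the chains were unfinished after $T$ queries. If all remaining directions had $\langle e_{a,j},z^*\rangle\ge-1$, the brackets of these chains would be at least $-2\bar c$. This would give $Q(z^*)\ge-H/(8n)-2\bar c>-H/(4n)$, a contradiction. By (3), $\|x-x^*\|>\sigma\ge\varepsilon R$.

*Parameters.* Let $c=1/100$. The choice $n=\omega=1$, $\nu=\min\{r,\lfloor c\sqrt\kappa\rfloor\}$ satisfies (9) and gives $\Omega(\min\{r,\sqrt\kappa\})$ calls.

Next let $N_0=c\min\{\sqrt\kappa,(r\kappa\kappa_t)^{1/4},r\sqrt{\kappa_t}\}$. If $N_0<2r$, the first bound is already $\Omega(N_0)$. Otherwise take
$$\nu=r,\qquad n=\lfloor N_0/r\rfloor,\qquad\sqrt\omega=\max\{1,\ N^2/(c^2r\kappa_t)\}\le r.$$
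Then $N^2\sqrt\omega\le c^2\kappa$ and $N^2/(r\sqrt\omega)\le c^2\kappa_t$. So (9) holds, and $\Omega(N_0)$ calls are needed. The two bounds together give the theorem. ∎

## 6 Tight Lower Bound for Randomized Methods

In this section, we obtain the factor $\log\frac1\varepsilon$ and replace the adaptive offsets by random ones.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $r\ge1$, $\kappa_t\ge C_0$ and $\min\{\kappa,1/\varepsilon\}\ge(r\sqrt{\kappa_t})^{11}$. Suppose that a randomized algorithm makes at most $c_0r\sqrt{\kappa_t}\ln\frac1\varepsilon$ dual oracle calls. Then, on some two-node problem satisfying Assumptions 1 and 2 with these $r,\kappa,\kappa_t$, it finds an $\varepsilon$-solution with probability at most $1/10$.*

We build geometrically decaying chains, similar to those of [15], and combine $r$ of them into a stage. We then place each stage near the solution of the preceding one. Nested constructions of this kind appear in [13,16].

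Let $K=c\sqrt{\kappa_t}\ge2$, where $c$ is a small absolute constant, and put
$$M=rK,\quad q=\sqrt{1-1/K},\quad n=\Big\lceil\frac K4\ln M\Big\rceil,\quad\sigma=\frac1{32rK^2},\quad\tau=10^{-8}M^{-6}.$$
Then $q^{2n}\ge M^{-1/2}/3$ and $rn\le M^{5/4}$.

### 6.1 One chain

For $j\le n$ and offsets $\xi_j\in[0,q^{2n}]$, define
$$p_j=q^je_j+\frac1{2K}\sum_{i<j}q^ie_i,\qquad c_j=3Kq^{2j}+\xi_j.$$
Add a last piece with $p_{n+1}=\frac1{2K}\sum_{i\le n}q^ie_i$ and $c_{n+1}=0$. All slopes have norm at most $1$. Let $F$ be the envelope (1) with $\omega=1$, and let $\hat y=-16K^2p_{n+1}$.

**Lemma 3.** *(a) If $k\le n$ and $\|(y_k,\dots,y_n)\|<q^{2n}/2$, no piece $j>k$ is active at $y$.*

*(b) If $\|y-\hat y\|<q^{2n}/2$, then $F(y)=\langle p_{n+1},y\rangle-\frac12\|p_{n+1}\|^2$.*

*Proof.* (a) Let $\pi$ be optimal for the first $k$ pieces, and let $j>k$. The vector $p_k-p_j$ is supported on coordinates $\ge k$, and $p_\pi$ on coordinates $\le k$. Their $k$th entries lie in $[0,q^k]$. Also, $c_k-c_j\ge2q^{2k}$. At $y-p_\pi$ we therefore have
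$$\ell_j-\ell_k\le-2q^{2k}+q^{2k}+2\|(y_k,\dots,y_n)\|<0.$$

(b) Since $\sum_{i\ge j}q^{2i}\le Kq^{2j}$, we have $\langle p_j-p_{n+1},p_{n+1}\rangle\ge q^{2j}/(4K)$ for $j\le n$. At $y-p_{n+1}$ this gives
$$\ell_j-\ell_{n+1}\le(3K+1)q^{2j}-4Kq^{2j}+2\|y-\hat y\|<0.\qquad∎$$

### 6.2 One stage

Take $r$ chains, each with its own offsets, acting on disjoint groups $z_{[a]}$ of $n$ coordinates. Put $\mathbf F(z)=(F_a(z_{[a]}))_{a\le r}$. Its mean $\bar F$ is $1/r$-smooth. Let $\hat z$ equal $\hat y$ on each group and vanish elsewhere, so that $\|\hat z\|\le1/(4\sigma)$. Define
$$P(Y)=\max_{\lambda\in\Delta_r}\Big\{\langle\lambda,Y\rangle-\tau\Big\|\lambda-\frac{\mathbf 1}r\Big\|-\frac\tau2\Big\|\lambda-\frac{\mathbf 1}r\Big\|^2\Big\},\qquad G(z,u)=P(\mathbf F(z)+r^2\tilde u).$$
The function $P$ is convex, nondecreasing and $1/\tau$-smooth, and its gradient is the maximizer $\lambda$. It satisfies $\bar Y\le P(Y)\le\max_aY_a$, and $P(Y)=\bar Y$ when $\|\tilde Y\|\le\tau$. The penalty is $2\tau$-Lipschitz on $\Delta_r$, so
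$$\lambda_a>0\ \Longrightarrow\ Y_a\ge\max_bY_b-3\tau.\tag{10}$$
In particular, $G$ is convex, $2r^2$-Lipschitz and $O(r^4/\tau)$-smooth.

Fix a smooth function $\zeta_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For a large absolute constant $C_1$, put $D=C_1r^2/\sigma$ and $\zeta(w)=\zeta_0(\|w\|^2/D^2)$.

**Lemma 4.** *Let $g^\circ(w)=\frac\sigma2\|w\|^2+\zeta(w)G(w)$.*

*(a) The function $g^\circ$ is $\sigma/2$-strongly convex and $O(r^4/\tau)$-smooth.*

*(b) Its value function is $O(1/r)$-smooth.*

*(c) On the ball $\|w-(\hat z,0)\|<\tau/(2r^2)$, we have $\zeta G=-2\sigma\langle\hat z,z\rangle+\mathrm{const}$.*

*Proof.* (a) For $\|w\|\le D$, we have $|F_a|\le2D$ and $-2D\le G\le3r^2D$. The terms of $\nabla^2(\zeta G)$ other than $\zeta\nabla^2G$ thus have norm $O(r^2/D)$. This is at most $\sigma/2$ for large $C_1$.

(b) Let $u_0$ minimize $g^\circ(z_0,\cdot)$. Comparison with $u=0$ gives $\frac\sigma2\|u_0\|^2\le4D$, so $\|u_0\|=O(r/\sigma)$. Put
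$$u(z)=u_0-r^{-2}(\mathbf F(z)-\mathbf F(z_0)).$$
Along this surface, the argument of $P$ changes only by a multiple of $\mathbf 1$, and $G(z,u(z))=\bar F(z)+\mathrm{const}$.

Differentiate along a unit-speed line in $z$, within distance $1$ of $z_0$. We have $\|u'\|,\|u''\|\le r^{-2}$, so
$$\Big(\frac\sigma2\|w\|^2\Big)''\le2\sigma+\frac{\sigma\|u\|}{r^2},\quad\zeta G''\le\frac1r,\quad|\zeta'G'|=O\Big(\frac1D\Big),\quad|\zeta''G|=O\Big(\frac{r^2+\|u\|}D\Big).$$
The last bound uses $\|\nabla_u\zeta\|=O(\|u\|/D^2)$. All four bounds are $O(1/r)$. The convex value function lies below $g^\circ(z,u(z))$ and equals it at $z_0$. Since $z_0$ is arbitrary, (b) follows.

(c) On this ball $\zeta=1$. By Lemma 3(b), the $F_a$ are affine there and have equal values at $\hat z$. Hence $\|\tilde Y\|\le\|z-\hat z\|+r^2\|u\|\le\tau$, and $G=\bar F$. Its gradient is $-2\sigma\hat z$. ∎

### 6.3 Nesting the stages

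Put $\rho=\tau/(4r^2D)$, so that $\rho\le\tau$ and $1/\rho=O(M^{11})$. For small $c$, the hypothesis gives $\varepsilon\le\rho$. Let $S=\lfloor\ln\varepsilon/\ln\rho\rfloor\ge1$.

A *link* is a triple $v=(i,a,j)$ with $0\le i<S$, $1\le a\le r$ and $1\le j\le n$. Give each link its own block of $H$ coordinates of $z$, where $H$ is chosen below. Independently for all links, draw a uniform coordinate $\iota(v)$ from this block and a uniform offset $\xi_v\in[0,q^{2n}]$. They serve as coordinate $j$ and offset $j$ of chain $a$ in the stage $G_i$, whose point $\hat z$ we denote by $\hat z_i$.

Let $o_0=0$, $o_{i+1}=o_i+\rho^i(\hat z_i,0)$, and
$$g(w)=\frac\sigma2\|w\|^2+\sum_{i<S}\rho^{2i}(\zeta G_i)\Big(\frac{w-o_i}{\rho^i}\Big).$$
Term $i$ is supported in the closed ball $\mathcal B_i$ with center $o_i$ and radius $\rho^iD$. By Lemma 4(c), $\mathcal B_{i+1}$ lies in an open subset of $\mathcal B_i$ on which term $i$ is affine, with gradient $-2\sigma(o_{i+1}-o_i)$.

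Near any point, $g$ is therefore a shifted and rescaled copy of some $g^\circ$ plus an affine function of $z$. Hence $g$ inherits Lemma 4(a). Its minimizer over $u$ depends continuously on $z$, and it also minimizes the local copy, by convexity. So $g$ inherits Lemma 4(b) as well.

The two condition numbers are $O(M^{11})$ and $O(K^2)$. For small $c$, Assumption 1 thus holds with $L=L_t=2/\sigma$. Since $\|\nabla g(0)\|\le2r^2$ and $\|\nabla_zg(0,u)\|\le1$ for all $u$, we can take $R=2r^2$. Finally, $\nabla g(o_S)=-\sigma o_S$, so (3) gives $x^*=-\sigma o_S$.

### 6.4 Proof of Theorem 3

Let $T=\lfloor Srn/2\rfloor$. Since $\ln(1/\rho)=O(\ln M)$, we have $T+1=\Omega(r\sqrt{\kappa_t}\ln\frac1\varepsilon)$. By averaging over the seed, it suffices to show that a deterministic algorithm with $T$ calls fails on the random $g$ with probability at least $9/10$. Extend the algorithm arbitrarily to all answer sequences. Denote its queries by $w_1,\dots,w_T$, and put $w_{T+1}=-x/\sigma$.

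A point *touches* the link $(i,a,j)$ if it lies in $\mathcal B_i$ and, in stage $i$, $\lambda_a>0$ and piece $j$ of chain $a$ is active.

*Untouched links stay hidden.* For $v=(i,a,j)$, obtain $g^v$ from $g$ by deleting all stages after $i$ and the pieces $j,\dots,n+1$ of chain $(i,a)$. If $j=1$, replace that chain by the constant $-2D$. Let $w_k^v$ be the points produced by the algorithm on $g^v$. They are independent of $\iota(v)$ and $\xi_v$.

Let $\mathcal E$ be the event that, for all $v$ and $k\le T+1$, either $\|w_k^v\|>D$ or coordinate $\iota(v)$ of $w_k^v$ has modulus at most $\rho^S$. Each pair $(v,k)$ violates this with probability at most $D^2\rho^{-2S}/H$. Choose $H$ so that $\Pr(\mathcal E)\ge19/20$.

On $\mathcal E$, we claim the following for every $k\le T+1$.

1. In each chain, the links touched before time $k$ form an initial segment.
2. If $v$ is untouched before time $k$, then $w_l=w_l^v$ for all $l\le k$.

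Both hold for $k=1$. Assume them for some $k\le T$. If $\|w_k\|>D$, nothing is touched and all the functions give the same answer. Otherwise, $w_k$ has modulus at most $\rho^S$ at the coordinate of every untouched link $v=(i,a,j)$.

The point $o_{i+1}$ has modulus at least $16\rho^iq^n$ at that coordinate. So $w_k$ lies outside the balls of all later stages. Also, $\sqrt n\rho<q^{2n}/2$, so by Lemma 3(a) no piece beyond the first untouched link of a chain is active. This proves claim 1 for $k+1$.

If $w_k$ does not touch $v$, then either $w_k\notin\mathcal B_i$, or $\lambda_a=0$, or all pieces $\ge j$ of that chain are inactive. In each case, $g$ and $g^v$ give the same answer. This proves claim 2.

*Ties are unlikely.* Let $T_i$ be the first time by which all links of the stages before $i$ have been touched, with $T_0=0$. On $\mathcal E$, the links of stage $i$ are touched only after time $T_i$. Call stage $i$ *fast* if $T_{i+1}\le T$ and $T_{i+1}-T_i<rn$.

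Suppose that $\mathcal E$ holds and stage $i$ is fast. Then some query $w_{T_i+l}$ with $l\le rn$ touches two new links of that stage. They lie in different chains. If $v=(i,a,j)$ is one of them, this query equals $w^v_{T_i^v+l}$, where $T_i^v$ is defined from the run on $g^v$.

Fix $v$ and $l$, and condition on all random variables except $\xi_v$. The point $w^v_{T_i^v+l}$, if it exists, is now fixed, and so are the values $Y_b$ for $b\ne a$. If the point touches $v$ and another chain of the stage, then piece $j$ is active, and (10) gives
$$|Y_a-\max_{b\ne a}Y_b|\le3\tau.$$
By Lemma 1(b), two values of $\xi_v$ with these properties differ by at most $\sqrt{32\cdot6\tau}<14\sqrt\tau$. A union bound over $v$ and $l$ gives
$$\Pr(\mathcal E\text{ and stage }i\text{ is fast})\le(rn)^2\,\frac{14\sqrt\tau}{q^{2n}}\le42\sqrt\tau M^3<\frac1{40}.$$

*The error.* To touch all links in $T$ queries, at least $S/2$ stages must be fast. By Markov's inequality, this happens together with $\mathcal E$ with probability at most $1/20$. Thus, with probability at least $9/10$, $\mathcal E$ holds and some link $v$ is untouched.

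In that case, either $\|w_{T+1}\|>D\ge2\|o_S\|$, or coordinate $\iota(v)$ of $w_{T+1}$ has modulus at most $\rho^S$. Both alternatives give $\|w_{T+1}-o_S\|\ge\rho^{S-1}q^n$. Therefore
$$\|x-x^*\|\ge\sigma q^n\rho^{S-1}\ge\frac{\rho^{S-1}}{64M^3}>2r^2\rho^S\ge\varepsilon R.\qquad∎$$

For $\varepsilon\le1/\kappa$, the term $r\log\kappa$ in Theorem 1 is absorbed. Hence, for $\kappa_t\ge C_0$, $\kappa\ge(r\sqrt{\kappa_t})^{11}$ and $\varepsilon\le1/\kappa$, the dual oracle complexity per node, in the worst case over networks and dimensions, is
$$\Theta\Big(\operatorname{rank}(B)\sqrt{\frac{L_t}{\mu_t}}\,\log\frac1\varepsilon\Big).$$
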